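# Extremal Demand Generators for Newsvendor and Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional demand generator produces a whole demand curve for each value of its noise, but sales records determine only the demand distribution at one price at a time. We ask how much it is worth to observe the noise before pricing, and how far the answer varies among generators that fit the data exactly. For downward-sloping demand we find the sharp range, for any demand distributions on a finite price menu or a price interval. One generator makes revenue stochastically largest at every inventory level simultaneously. On a finite menu it is obtained by a greedy rearrangement of generated samples, and in general its revenue distribution solves a shortest-path problem. This yields the largest possible value of an uncollected feature and of postponing the price. The classical additive and multiplicative models sit at the bottom of the range. The top can be higher by a factor approaching 1 + ln H, where H is the ratio of the largest to the smallest margin. We also give sharp tail bounds for Lipschitz generators and a finite-sample guarantee for computing the range from a trained model.

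## 1. Introduction

The price-setting newsvendor is traditionally described by a random demand curve. Gong, Liu, and Zhang (2024) replace the curve by the conditional distribution of demand given features $x$ and price $p$, and learn this distribution with a generator $G(x,p,\eta)$ driven by Gaussian noise. Once $\eta$ is fixed, however, $p\mapsto G(x,p,\eta)$ is again a demand curve. These curves do not affect expected profit in the two problems they study. They matter as soon as the retailer can learn something about the market before pricing. We consider two such scenarios.

- **Pricing with an additional feature.** The retailer observes a new signal before choosing price and inventory. Gong et al. show by simulation that a textual feature raises profit. How much could a feature that has not yet been collected add? This leads to problem (V-A).
- **Pricing after ordering.** The retailer orders first, observes the state of the market, and then sets the price. This leads to problem (V-B).

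Both values can be simulated by treating $\eta$ as the state of the market. But each sales period reveals demand at only one price, so generators with very different curves produce identical data. The natural question is which values are compatible with the data and with the law of demand. It asks for the extreme laws of a maximum of many ordered random variables with given marginals.

We establish four theorems. The first constructs a generator that attains the upper extreme and gives its revenue distribution. The second gives sharp tail probabilities under the Lipschitz condition of Gong et al. The third evaluates the range and shows that it is nondegenerate whenever density and price sensitivity are continuous and positive. The fourth bounds the error of computing the range from a trained generator.

### 1.1. Literature Review

#### 1.1.1. Pricing with demand information

Petruzzi and Dada (1999) review the additive and multiplicative newsvendor models, and Van Mieghem and Dada (1999) study price postponement. In these models a scalar shock moves demand in the same direction at all prices. Hausman and Newey (2016) show, in the context of consumer welfare, that this restriction can hide heterogeneity that matters. Bergemann, Brooks, and Morris (2015) and Elmachtoub, Gupta, and Hamilton (2021) study information about buyers with a given valuation distribution. Our constraint is the entire distribution of aggregate demand at every price.

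#### 1.1.2. Maxima with given marginals

Without restrictions on paths, Lai and Robbins (1976) show that one coupling attains the union bound at all thresholds. Shahn (2026) applies this to oracle treatment strategies, and Lin, Sun, and Wang (2026) study order statistics. Henry-Labordère, Obłój, Spoida, and Touzi (2016) bound the maximum of a martingale with finitely many given marginals, and prove sharpness under a technical condition. Our formula has the same form as theirs, an infimum of a sum over ordered levels, and our upper bound likewise comes from a pathwise inequality.

#### 1.1.3. Ordered couplings

The law of demand is a case of monotone treatment response (Manski 1997). For two ordered variables, Arnold, Molchanov, and Ziegel (2020) bound the joint distribution function, while Kim (2014) and Côté and Wang (2026) bound the distribution of the difference.

The closest work is Nutz and Wang (2022). They solve the two-marginal problem by sending each point to the lowest available destination above it, and their result contains the two-price case of our Theorem 1. We borrow this assignment rule. What is new is the order in which paths are served, its optimality for any number of prices and all inventory levels, and the resulting formula. Chaining their two-price couplings is already suboptimal with three prices (Example 2). We know of no earlier solution beyond two prices.

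### 1.2. Organization

Section 2 recalls newsvendor pricing, and Section 3 formulates the two problems. Section 4 presents the algorithms and Section 5 the theorems. Section 6 solves examples, and Section 7 concludes. Proofs are in the Appendix.

## 2. Preliminaries: Newsvendor Pricing

Let $c$ be the unit cost and $s<c$ the salvage value. With demand $d$, price $p$, and order quantity $q$, profit is
$$\Pi(d,p,q)=(p-s)\min(q,d)-(c-s)q .$$
The price set $\mathcal P$ is finite or a compact interval, with smallest element $\underline p>c$ and largest element $\bar p$.

We fix the observed features and omit them from the notation. Demand at price $p$ has law $\mu_p$ on $[0,\infty)$, with distribution function $F_p$, survival function $S_p=1-F_p$, and left-continuous quantile function $Q_p$. Without further information the optimal profit is
$$V_0=\sup_{p,q}\int \Pi(y,p,q)\,\mu_p(dy).$$

## 3. The Value of Demand Information

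### 3.1. Demand Modeling with Generators

**Assumption 1.** For each $z$, $S_p(z)$ is nonincreasing in $p$. The map $p\mapsto\mu_p$ is weakly continuous, and $\mu_{\underline p}$ has finite mean.

This assumption is in force except in Theorem 2. Let $\eta\sim\mathcal N(0,1)$. We write $\mathcal G$ for the set of Borel maps $G:\mathcal P\times\mathbb R\to[0,\infty)$ such that

1. $G(p,\eta)\sim\mu_p$ for every $p$, and
2. $G(\cdot,\eta)$ is nonincreasing for every $\eta$.

Scalar noise loses nothing, because every probability measure on a Polish space is the law of a Borel function of $\eta$. Records with one price per period cannot distinguish the members of $\mathcal G$.

One member is the *quantile generator* $G_-(p,\eta)=Q_p(\Phi(\eta))$, where $\Phi$ is the normal distribution function. The additive and multiplicative models are of this kind.

For $\kappa<\underline p$ and $q\in(0,\infty]$, define the best revenue net of a unit cost $\kappa$:
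$$R_G^\kappa(q)=\sup_{p\in\mathcal P}\,(p-\kappa)\min\{q,G(p,\eta)\}.$$
We omit $\kappa$ when it is fixed.

### 3.2. Pricing with an Additional Feature

A retailer who sees $\eta$ before both decisions orders exactly the demand at her chosen price. She earns
$$V(G)=\mathbb E\,R^c_G(\infty). \tag{V-A}$$

More generally, an *admissible feature* is a real random variable $Z$ together with a Borel family of conditional demand laws $\mu_{p,Z}$. These laws must decrease stochastically in $p$ and average to $\mu_p$. The profit with this feature is
$$V_Z=\mathbb E\sup_{p,q}\int\Pi(y,p,q)\,\mu_{p,Z}(dy).$$

### 3.3. Pricing after Ordering

A retailer who sees $\eta$ between the two decisions earns
$$W(G)=\sup_{0<q<\infty}\big\{\mathbb E\,R^s_G(q)-(c-s)q\big\}. \tag{V-B}$$

**Example 1.** Write $w=p-c\in[a/4,3a/4]$. Let $\mu_p$ be uniform on $[a-w-\sigma,\,a-w]$, where $0<\sigma\le a/4$. With $u=\Phi(\eta)$, both
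$$G_1=a-w-\sigma u\qquad\text{and}\qquad G_2=\sigma\lfloor (a-w)/\sigma+u\rfloor-\sigma u$$
belong to $\mathcal G$. Under $G_1$ a straight line shifts up and down. Under $G_2$ customers leave in blocks of size $\sigma$. Section 6.1 shows that
$$V(G_1)=\frac{a^2}{4}-\frac{a\sigma}{4}+\frac{\sigma^2}{12},\qquad V(G_2)=\frac{a^2}{4}-\frac{\sigma^2}{12},$$
and that these are the two extremes. For $a=100$ and $\sigma=20$ they are about 2033 and 2467.

## 4. Extremal Generator Solutions

### 4.1. Fences

A *fence* consists of prices $\bar p=p_1>\dots>p_n=\underline p$ in $\mathcal P$ and real levels $z_1\le\dots\le z_n$. It defines a step function $z(p)=z_j$, where $j$ is the smallest index with $p_j\le p$. With the convention $S_{p_0}\equiv0$, its *cost* is
$$\sum_{j=1}^n\big[S_{p_j}(z_j)-S_{p_{j-1}}(z_j)\big]\,\mathbf 1\{z_j<q\}. \tag{1}$$
Each term is the probability that sales cross one horizontal piece of the fence as the price falls. Because curves are monotone, this probability is the same for all $G\in\mathcal G$.

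For $r\ge0$, let $U(r,q)$ be the infimum of (1) over fences that lie under the iso-revenue curve
$$b_r(p)=\frac{r}{p-\kappa},$$
meaning $z(p)\le b_r(p)$ for all $p\in\mathcal P$. The function $U(\cdot,q)$ is nonincreasing, and we write $U(r+,q)$ for its right limit.

On a finite menu $p_1>\dots>p_J$, put $w_j=p_j-\kappa$ and $S_j=S_{p_j}$. By telescoping, we may take $n=J$ in (1). Then $U$ is the length of a shortest path through levels $z_1\le\dots\le z_J$ with $z_j\le r/w_j$.

### 4.2. Decision Values from Generated Samples

Let $A_1,\dots,A_J$ be multisets of $M$ nonnegative demands, one for each price. Let $N_j(z)$ count the elements of $A_j$ above $z$, and suppose that $N_j(z)$ is nondecreasing in $j$. We arrange these demands into $M$ curves, stored as the rows of a table $(y_{ij})$.

**Algorithm 1 (Priority Rearrangement).**

1. Fill the first column with $A_1$ in any order.
2. For $j=2,\dots,J$, serve the rows in decreasing order of $\max_{k<j}w_ky_{ik}$, breaking ties arbitrarily. Row $i$ receives the smallest unused element of $A_j$ that is at least $y_{i,j-1}$.

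Thus curves that have already earned much gain as few customers as possible when the price falls. With a balanced search tree the algorithm takes $O(JM\log M)$ operations. It uses neither $r$ nor $q$.

**Proposition 1.** *Algorithm 1 never stalls. For every $r\ge0$ and $q\in(0,\infty]$, the fraction of rows with $\max_jw_j\min(q,y_{ij})>r$ equals $U(r,q)$ for the empirical distributions of $A_1,\dots,A_J$.*

A trained generator $\hat G$ need not respect the law of demand, so we repair its samples first.

**Algorithm 2 (Bounds from a Trained Generator).**

1. For each $j$, draw $M$ independent demands from $\hat G(p_j,\cdot)$ and sort them into column $j$.
2. For $j=2,\dots,J$, replace $y_{ij}$ by $\max(y_{ij},y_{i,j-1})$.
3. Let $\hat R_-(q)$ be the row average of $\max_jw_j\min(q,y_{ij})$.
4. Apply Algorithm 1 to the columns, and let $\hat R_+(q)$ be the same average for the new table.

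### 4.3. Method Comparison

The Lai–Robbins bound $\min\{1,\sum_jS_j(r/w_j)\}$ ignores monotonicity and degenerates as the menu grows dense. Chaining the couplings of Nutz and Wang amounts to serving rows in decreasing order of current demand. This forgets what each row earned at earlier prices.

**Example 2.** Let the margins be $(4,2,1)$ and the columns $\{0,3\}$, $\{3,4\}$, $\{4,10\}$.

| Arrangement | Rows | Mean best revenue |
|---|---|---|
| Quantile generator | $(3,4,10)$, $(0,3,4)$ | 9 |
| Chained two-price couplings | $(3,3,10)$, $(0,4,4)$ | 10 |
| Algorithm 1 | $(3,3,4)$, $(0,4,10)$ | 11 |

## 5. Theoretical Results

Our main result identifies both ends of the range.

**Theorem 1.** *For each $\kappa<\underline p$ there is a generator $G_+=G_+^\kappa\in\mathcal G$ such that, for all $G\in\mathcal G$, $q\in(0,\infty]$, and $r\ge0$,*
$$\mathbb P\big(R_{G_-}(q)>r\big)\le\mathbb P\big(R_G(q)>r\big)\le\mathbb P\big(R_{G_+}(q)>r\big)=U(r+,q).$$
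*The left side equals $\sup_pS_p(b_r(p))\,\mathbf 1\{b_r(p)<q\}$. If $\mathcal P$ is finite, then $U(r+,q)=U(r,q)$.*

The lower bound is the classical Fréchet bound, and the new content is the upper bound. Since $G_+$ depends on neither $r$ nor $q$, it is extremal for every increasing utility and every order quantity. Writing $U_\kappa$ to show the unit cost, we obtain the answer to both problems.

**Corollary 1.** *The following identities hold:*
$$\{V(G):G\in\mathcal G\}=\Big[V(G_-),\ \int_0^\infty U_c(r,\infty)\,dr\Big],$$
$$\{W(G):G\in\mathcal G\}=\Big[W(G_-),\ \sup_{q}\Big\{\int_0^\infty U_s(r,q)\,dr-(c-s)q\Big\}\Big],$$
$$\{V_Z:Z\text{ admissible}\}=\Big[V_0,\ \int_0^\infty U_c(r,\infty)\,dr\Big].$$

The last identity gives the best possible cap, based on the existing demand distributions, on what a new feature can be worth.

Next we turn to the Lipschitz condition in Assumption 3 of Gong et al. On a finite menu, consider generators with marginals $\mu_{p_j}$ that satisfy
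$$\alpha_j\le G(p_j,\eta)-G(p_{j-1},\eta)\le\beta_j,\qquad j=2,\dots,J, \tag{2}$$
for given real constants. Lipschitz continuity in price corresponds to $\beta_j=-\alpha_j=L(p_{j-1}-p_j)$. Adding the law of demand changes $\alpha_j$ to $0$. Define
$$\gamma_j(z,y)=\min\Big\{\big[S_j(y)-S_j(z+\beta_j)\big]^+,\ S_j\big(\min(y,z+\alpha_j)\big)-S_{j-1}(z)\Big\}.$$

**Theorem 2.** *Suppose some generator satisfies (2). Fix $r\ge0$ and $q$, and suppose that $w_jq>r$ for exactly $t\ge1$ indices. The maximum of $\mathbb P(R_G(q)>r)$ over generators satisfying (2) is attained and equals*
$$\inf\Big\{S_1(y_1)+\sum_{j=2}^t\gamma_j(z_{j-1},y_j)\ :\ y_j\le r/w_j,\ \ z_j\ge y_j\Big\}. \tag{3}$$

Here the maximizer may have to change with $r$ (Section 6.3). The simultaneous optimality in Theorem 1 can therefore fail under two-sided constraints.

We now evaluate the range when $\mathcal P$ is a nondegenerate interval. Call a Borel function $\phi\ge0$ the *price sensitivity* if
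$$S_p(z)-S_{p'}(z)=\int_p^{p'}\phi(v,z)\,dv\qquad\text{for all }p<p'\text{ and all }z.$$

**Theorem 3.** *Let $\mathcal P$ be a nondegenerate interval, $\kappa=c$, and $q=\infty$.*

*(a) Suppose $\mu_p$ has a density $f(p,\cdot)$, and that $f$ and $\phi$ are continuous and positive on $\mathcal P\times(0,\infty)$. Then $\mathbb P(R_{G_+}>r)>\mathbb P(R_{G_-}>r)$ for every $r>0$.*

*(b) Suppose that $\phi(p,\cdot)$ is nonincreasing on $\{z:S_p(z)<1\}$ for every $p$. For all but countably many $r>0$, the probability $\mathbb P(R_{G_+}>r)$ equals $1$ if $S_p(b_r(p))=1$ for some $p$. Otherwise it equals $\min\{1,K(r)\}$, where*
$$K(r)=S_{\bar p}\big(b_r(\bar p)\big)+\int_{\underline p}^{\bar p}\phi\big(p,b_r(p)\big)\,dp .$$

*(c) Let $H=(\bar p-c)/(\underline p-c)$ and $V_\mu=\sup_p(p-c)\int y\,\mu_p(dy)$. Then*
$$V_\mu\le V(G_-)\le V(G_+)\le(1+\ln H)\,V_\mu .$$
*The constant cannot be lowered, even among models with $V(G_-)=V_\mu$.*

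Part (a) shows that, under its conditions, no amount of data identifies the value of information. In part (b), $K$ plays the role of Rice's crossing bound, and the bound is attained.

In part (c), $V_\mu$ is the optimum of the mean-demand plug-in objective in Proposition 2 of Gong et al. The last inequality is the familiar logarithmic bound for price discrimination. The new point is that its full width can separate two generators of the same data.

Finally, we consider estimation.

**Theorem 4.** *Let $\mathcal P$ have $J$ prices, and let true and generated demands lie in $[0,C]$. Regard $\hat G$ as fixed, and put*
$$\delta=\max_j\sup_z\big|\mathbb P(\hat G(p_j,\eta)>z)-S_j(z)\big|,\qquad \Delta=\delta+\sqrt{\frac{\ln(2J/\epsilon)}{2M}} .$$
*With probability at least $1-\epsilon$, simultaneously for all $q$,*
$$|\hat R_-(q)-\mathbb ER_{G_-}(q)|\le w_1C\Delta,\qquad |\hat R_+(q)-\mathbb ER_{G_+}(q)|\le(2J-1)\,w_1C\Delta .$$

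The same bounds therefore hold for the resulting estimates of the endpoints for $V$ and $W$. Only the accuracy of $\hat G$ at each separate price enters, and $\delta$ is at most the largest total variation error on the menu.

## 6. Worked Examples

All results in this section are analytical.

### 6.1. Linear Demand

In Example 1, $G_1$ is the quantile generator with its noise reversed. Its best margin is $(a-\sigma u)/2$, so $V(G_1)=\mathbb E(a-\sigma u)^2/4$.

The sensitivity equals $1/\sigma$ on the open support of $\mu_p$ and $0$ elsewhere, so Theorem 3(b) applies. For $(a^2-\sigma^2)/4\le r\le a^2/4$, the set $\{w:w(a-w)>r\}$ has length $\sqrt{a^2-4r}$. Hence $K(r)=\sqrt{a^2-4r}/\sigma$. The tail probability is $1$ below this range and $0$ above it. Integration gives $V(G_+)=a^2/4-\sigma^2/12$.

The staircase $G_2$ touches the line $a-w$ at points spaced $\sigma$ apart. The distance from $a/2$ to the nearest such point is uniform on $[0,\sigma/2]$. Pricing there earns $a^2/4-\sigma^2/12$ on average, so $G_2$ attains the upper bound.

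The gap does not depend on jumps. Fix $L\ge2$, and let the residual $a-w-G$ be a triangular wave in $w$ with range $[0,\sigma]$, slopes $L-1$ and $-1$, and uniform phase. Its marginals are uniform, so $G\in\mathcal G$, and $G$ is $L$-Lipschitz. The period is $T=\sigma L/(L-1)\le a/2$, and the same argument gives $V(G)\ge a^2/4-T^2/12$. For $a=100$, $\sigma=20$, and $L=2$, this exceeds 2366.

### 6.2. Isoelastic Demand

Let $\mu_p$ be the law of $\xi/w$, where $w=p-c$ and $\mathbb P(\xi>x)=\min(1,x^{-\tau})$ with $\tau>1$. Under the quantile generator every price earns $\xi$, so $V(G_-)=V_\mu=\mathbb E\xi$.

The sensitivity is $\tau w^{-1}(wz)^{-\tau}$ for $wz>1$. Thus $K(r)=(1+\tau\ln H)r^{-\tau}$ for $r>1$, and Theorem 3(b) gives
$$V(G_+)=(1+\tau\ln H)^{1/\tau}\,\mathbb E\xi .$$
The factor tends to $1+\ln H$ as $\tau\downarrow1$. Under one generator, adapting the price is worthless. Under another that fits the same data, it multiplies profit by this factor.

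### 6.3. Lipschitz Generators

Take margins $(5,4)$, both marginals uniform on $\{2,3,4\}$, increments in $[-1,1]$, and $q=\infty$.

- The pairs $(2,3),(3,2),(4,4)$ give $\mathbb P(R>10)=1$.
- The pairs $(2,2),(3,4),(4,3)$ give $\mathbb P(R>15)=2/3$.

If $\mathbb P(R>10)=1$, demand 2 must always move to 3. This forces the first coupling, under which $\mathbb P(R>15)=1/3$. So no generator maximizes both probabilities.

### 6.4. Dense Price Grids

In Example 1, let each column consist of the $M$ midpoint quantiles. These are spaced $\sigma/M$ apart and have survival error at most $1/M$. Suppose adjacent prices differ by less than $\sigma/M$, which needs only $J=O(M)$ prices.

The top entry of one column can then be matched only to the top entry of the next. By induction, the sorted table is the only monotone arrangement. The computed upper bound therefore tends to $V(G_-)$ as $M$ grows. The true upper bound on the grid is at least $V(G_+)-o(1)$, as one sees by restricting $G_+$ to the grid.

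So the error in $\hat R_+$ must be allowed to grow with $J$, as it does in Theorem 4. Refining the price grid at a fixed sample size can destroy the estimate.

## 7. Conclusion

Sales records do not determine what a generator's noise is worth, but they determine an explicit range. Sorting the generated demands gives its lower end, and rearranging them by best revenue so far gives its upper end. The classical scalar-shock models give the smallest value of full information compatible with the data.

### 7.1. Extensions and Future Work

#### 7.1.1. Expected profit under a Lipschitz constraint

Integrating (3) over $r$ bounds expected revenue, but Section 6.3 shows that the thresholds can conflict. We do not have a formula for the sharp bound on the mean in this class. We have also imposed regularity only in price, at fixed features.

#### 7.1.2. Several products

Our proofs use a total order on prices and on demands. With substitutable products neither is available, and the corresponding bounds remain open.

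## Appendix. Proofs

### A.1. The Fence Inequality

**Lemma 1.** *For every $G\in\mathcal G$, we have $\mathbb P(R_G(q)>r)\le U(r+,q)$.*

*Proof.* Take a fence under $b_r$ and put $Y_j=\min\{q,G(p_j,\eta)\}$. Then $Y_1\le\dots\le Y_n$, and $\mathbb P(Y_j>z)=S_{p_j}(z)\mathbf 1\{z<q\}$.

If $R_G(q)>r$, then $\min\{q,G(p,\eta)\}>z(p)$ for some $p$. By monotonicity, $Y_j>z_j$ for some $j$. For the least such $j$, either $j=1$ or
$$Y_{j-1}\le z_{j-1}\le z_j<Y_j .$$
The events $\{Y_1>z_1\}$ and $\{Y_{j-1}\le z_j<Y_j\}$ have the probabilities appearing in (1). A union bound gives $\mathbb P(R_G(q)>r)\le U(r,q)$. Apply this at $r'>r$ and let $r'\downarrow r$. ∎

### A.2. Proof of Proposition 1

The assignment rule has the following property during step $j$.

**(O)** If an element of value $z$ is still unused, then every row served so far with $y_{i,j-1}\le z$ has $y_{ij}\le z$.

*No stalling.* Suppose row $i$ finds no eligible element, and let $z$ be the largest unused one. Then $z<y_{i,j-1}$. All $N_j(z)$ elements above $z$ have been taken. By (O), they were taken by rows whose previous entry exceeds $z$. Counting row $i$ as well gives $N_{j-1}(z)\ge N_j(z)+1$, a contradiction.

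*A recursion.* Fix $r$ and put $b_j=r/w_j$. Call a row *open after $j$* if $y_{ik}\le b_k$ for all $k\le j$. Let $\Psi_j(y)$ count the rows that are open after $j$ and have $y_{ij}\le y$. We claim that for $j\ge2$ and $y\in(-\infty,\infty]$ there is a real $z\le\min(y,b_j)$ with
$$\Psi_j(y)=\Psi_{j-1}(z)-\big[N_j(z)-N_{j-1}(z)\big]. \tag{4}$$

In step $j$, the rows that are not open after $j-1$ are served first. Pause when exactly these rows have been served. The remaining rows will receive the unused elements, so $\Psi_j(y)$ is the number of unused elements that are at most $\min(y,b_j)$.

If there are none, choose a negative $z\le\min(y,b_j)$. Both sides of (4) are then zero.

Otherwise let $z$ be the largest of them. Then $\Psi_j(y)$ counts the rows open after $j-1$ with $y_{ij}\le z$. Since rows are nondecreasing, exactly $N_j(z)-N_{j-1}(z)$ rows satisfy $y_{i,j-1}\le z<y_{ij}$. By (O), all of these are open after $j-1$. This proves (4).

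*Building the fence.* Let $t$ be the number of indices with $b_j<q$. These are the first $t$ indices. A row has $\max_jw_j\min(q,y_{ij})>r$ exactly when it is not open after $t$.

Suppose $t\ge1$. Start from $\Psi_t(\infty)$, apply (4) repeatedly, and finish with $\Psi_1(y)=M-N_1(\min(y,b_1))$. This produces $z_1\le\dots\le z_t$ with $z_j\le b_j$ and
$$M-\Psi_t(\infty)=N_1(z_1)+\sum_{j=2}^t\big[N_j(z_j)-N_{j-1}(z_j)\big].$$
For $j>t$, set $z_j=b_j\ge q$. These levels preserve monotonicity and cost nothing. The same choice handles $t=0$.

The fraction in the proposition is thus the cost of a fence under $b_r$, so it is at least $U(r,q)$. Lemma 1, applied to a uniformly chosen row, gives the reverse inequality. ∎

### A.3. Proof of Theorem 1

*Lower bound.* The event $\{R_G(q)>r\}$ is the union of the events $\{G(p,\eta)>b_r(p)\}$ over prices with $b_r(p)<q$. Its probability is at least the supremum of their probabilities. For $G_-$ these events are $\{\Phi(\eta)>F_p(b_r(p))\}$. They are nested, so equality holds.

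By Lemma 1, it remains to construct $G_+$ with $\mathbb P(R_{G_+}(q)>r)\ge U(r+,q)$ for all $r$ and $q$.

*Finite menus.* Apply Algorithm 1 to the columns
$$A_j=\{Q_{p_j}((m-\tfrac12)/M):m=1,\dots,M\}.$$
Their survival functions $S_j^M$ are ordered and lie uniformly within $1/M$ of $S_j$. Every fence cost therefore changes by at most $(2J-1)/M$.

Let $\Gamma^M$ be the law of a uniformly chosen row. These laws are tight. A subsequence, chosen independently of $r$ and $q$, converges weakly to a law $\Gamma$ on nondecreasing vectors with marginals $\mu_{p_j}$.

With $b_j$ and $t$ as in A.2, define
$$E=\{y:\ y_j>b_j\text{ for some }j\le t\},\qquad E_h=\{y:\ y_j\ge b_j+h\text{ for some }j\le t\}.$$
Proposition 1 gives $\Gamma^M(E)\to U(r,q)$. For $h>0$, the set $E_h$ is closed and contained in $E$, and
$$\Gamma^M(E)\le\Gamma^M(E_h)+\sum_j\big[S_j^M(b_j)-S_j^M(b_j+h)\big].$$
The portmanteau theorem yields
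$$\Gamma(E)\ge\Gamma(E_h)\ge U(r,q)-\sum_j\big[S_j(b_j)-S_j(b_j+h)\big].$$
Letting $h\downarrow0$ gives $\Gamma(E)\ge U(r,q)$. Realize $\Gamma$ as a Borel function of $\eta$ to obtain $G_+$. Together with Lemma 1, this also shows that $U(r+,q)=U(r,q)$.

*Intervals.* Let $\mathcal P_n$ be the grid of $2^n+1$ equally spaced prices, and let $\mathcal P_\infty=\bigcup_n\mathcal P_n$. Put
$$h_n=2^{-n}\,\frac{\bar p-\underline p}{\underline p-\kappa}.$$
Adjacent margins in $\mathcal P_n$ differ by a factor of at most $1+h_n$. Let $\Gamma_n$ and $U_n$ be the extremal law and the fence value for the menu $\mathcal P_n$.

A fence that lies under $b_r$ on the grid lies under $b_{(1+h_n)r}$ on the interval. Hence
$$U_n(r,q)\ge U\big((1+h_n)r,q\big). \tag{5}$$

For a nonincreasing curve $y$, let $R_n=\max_{p\in\mathcal P_n}(p-\kappa)\min(q,y_p)$. Rounding a price down to $\mathcal P_m$ gives
$$R_n\le(1+h_m)R_m\qquad\text{for }n\ge m. \tag{6}$$
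The same bound holds for the supremum over $\mathcal P$. That supremum is therefore $\lim_nR_n$, and in particular $R_G(q)$ is measurable.

The marginals are fixed, so a diagonal argument gives a subsequence of $\Gamma_n$ whose restriction to each $\mathcal P_m$ converges weakly. The limits are consistent. They define a nonincreasing family $(Y_p)_{p\in\mathcal P_\infty}$ with $Y_p\sim\mu_p$, which we realize as a Borel function of $\eta$. Set
$$G_+(p,\eta)=\sup\{Y_{p'}:p'\in\mathcal P_\infty,\ p'\ge p\}.$$
This map is Borel and nonincreasing in $p$, and it equals $Y_p$ on $\mathcal P_\infty$. At any other price it is the limit of $Y_{p'}$ as $p'\downarrow p$, so it has law $\mu_p$ by weak continuity. Thus $G_+\in\mathcal G$.

For $r'>r$ and any $m$, the portmanteau theorem, (6), and (5) give, along the subsequence,
$$
\begin{aligned}
\mathbb P(R_{G_+}(q)>r)&\ge\mathbb P(R_m\ge r')\ge\limsup_n\Gamma_n(R_m\ge r')\\
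&\ge\limsup_n\Gamma_n\big(R_n>(1+h_m)r'\big)\\
&=\limsup_nU_n\big((1+h_m)r',q\big)\ge U\big((1+h_m)^2r',q\big).
\end{aligned}
$$
Let $m\to\infty$ and $r'\downarrow r$. ∎

### A.4. Proof of Corollary 1

Integrating Theorem 1 over $r$ gives the endpoints for $V$ and $W$. They are finite because $R_G(q)\le(\bar p-\kappa)G(\underline p,\eta)$.

Consider the generator that uses $G_+$ with probability $\lambda$ and $G_-$ otherwise. Its value $V$ is affine in $\lambda$. Its value $W$ is a supremum of affine functions with uniformly bounded slopes, so it is continuous in $\lambda$. All intermediate values are therefore attained.

For an admissible feature, $V_Z\ge V_0$ because the retailer may ignore $Z$. Let $u$ be uniform and independent of $Z$, and let $G(p)$ be the $u$-quantile of $\mu_{p,Z}$. Realizing $(Z,u)$ as a function of $\eta$ makes $G$ a member of $\mathcal G$. Since $\Pi(d,p,q)\le(p-c)d$,
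$$V_Z\le\mathbb E\sup_p(p-c)G(p)=V(G)\le V(G_+^c).$$
Finally, a feature that reveals the noise of $G_+^c$ with probability $\lambda$, and nothing otherwise, has profit $\lambda V(G_+^c)+(1-\lambda)V_0$. ∎

### A.5. Proof of Theorem 2

Write $Y_j=G(p_j,\eta)$ and $b_j=r/w_j$. The event of interest is that $Y_j>b_j$ for some $j\le t$.

*Upper bound.* Consider the event $\{Y_{j-1}\le z,\ Y_j>y\}$. By (2), it is contained in $\{y<Y_j\le z+\beta_j\}$. It is also contained in
$$\{Y_j>\min(y,z+\alpha_j)\}\setminus\{Y_{j-1}>z\},$$
and here the removed event is a subset of the first. Its probability is therefore at most $\gamma_j(z,y)$.

Take sequences as in (3), and consider the least $j$ with $Y_j>y_j$. If $j\ge2$, then $Y_{j-1}\le z_{j-1}$. A union bound shows that (3) is an upper bound.

*One step of the construction.* Write $F=F_{p_{j-1}}$, $F'=F_{p_j}$, $\alpha=\alpha_j$, and $\beta=\beta_j$. Let $\nu\le\mu_{p_{j-1}}$ be a measure with distribution function $\Psi$. Define
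$$A(z)=\max\{\Psi(z-\beta),\ \Psi(z-\alpha)-F(z-\alpha)+F'(z)\},$$
$$\Psi^*(y)=\sup_z\big\{A(z)-[F'(z)-F'(y)]^+\big\}.$$

Transport $\nu$ by the transition kernel of any coupling that satisfies (2), and let $\tilde\Psi$ be the distribution function of the image. Both $\tilde\Psi$ and $F'-\tilde\Psi$ are nondecreasing, and
$$
\begin{aligned}
\Psi(y-\beta)&\le\tilde\Psi(y)\le\Psi(y-\alpha),\\
(F-\Psi)(y-\beta)&\le(F'-\tilde\Psi)(y)\le(F-\Psi)(y-\alpha).
\end{aligned}\tag{7}
$$
The first and last inequalities say that $\tilde\Psi\ge A$. Monotonicity gives $\tilde\Psi(y)\ge\tilde\Psi(z)-[F'(z)-F'(y)]^+$ for all $z$. Hence $A\le\Psi^*\le\tilde\Psi$, and so (7) also holds with $\Psi^*$ in place of $\tilde\Psi$.

Each function of $y$ inside the supremum has increments between $0$ and those of $F'$. The same is true of $\Psi^*$. Together with (7), this shows that $\Psi^*$ is the distribution function of a measure $\nu^*\le\mu_{p_j}$ with the same mass as $\nu$.

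By (7), the quantile coupling of $\nu$ with $\nu^*$ has increments in $[\alpha,\beta]$. So does the quantile coupling of $\mu_{p_{j-1}}-\nu$ with $\mu_{p_j}-\nu^*$. Substituting the two branches of $A$ into the definition of $\Psi^*$ gives
$$\Psi^*(y)=\sup_z\{\Psi(z)-\gamma_j(z,y)\}. \tag{8}$$

*Iteration.* Draw $Y_1\sim\mu_{p_1}$ and put $\Psi_1^*=F_{p_1}$. At step $j$, let $\nu$ be the law of $Y_{j-1}$ restricted to the event $\{Y_k\le b_k\text{ for all }k<j\}$. Draw $Y_j$ using the first quantile coupling on this event and the second on its complement. Then $Y_j\sim\mu_{p_j}$ and (2) holds.

Let $\Psi_j^*$ be the function $\Psi^*$ at step $j$. The measure $\nu$ used at that step has distribution function $\Psi_{j-1}^*(\min(z,b_{j-1}))$. So (8) reads
$$\Psi_j^*(y)=\sup_z\big\{\Psi_{j-1}^*(\min(z,b_{j-1}))-\gamma_j(z,y)\big\}.$$
Unroll this from $y_t=b_t$, with $y_{j-1}=\min(z_{j-1},b_{j-1})$. It follows that
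$$\mathbb P(Y_j\le b_j\text{ for all }j\le t)=\Psi_t^*(b_t)$$
is at most $1$ minus (3). Any kernels satisfying (2) complete the vector beyond $t$. ∎

### A.6. Proof of Theorem 3

Take a fence, a price $p$, and the smallest index $k$ with $p_k\le p$. Rearranging (1) gives two expressions for the cost:
$$\text{cost}=S_{\bar p}(z_1)+\int_{\underline p}^{\bar p}\phi(v,z(v))\,dv, \tag{9}$$
$$\text{cost}=S_p(z(p))+\int_{\underline p}^{p}\phi(v,z(v))\,dv+\sum_{j=2}^k\mu_{p_{j-1}}\big((z_{j-1},z_j]\big). \tag{10}$$
In particular, the cost is at least $S_p(z(p))$ for every $p$.

*(a)* The laws are atomless and weakly continuous, so $S_p(b_r(p))$ is continuous in $p$. Let $p^*$ attain its maximum $\theta$. Then $\theta=\mathbb P(R_{G_-}>r)<1$.

Consider a fence under $b_{r'}$, where $r<r'\le2r$, whose cost is at most $(1+\theta)/2$. Since $S_{\bar p}(z_1)\le(1+\theta)/2$, all its levels lie in a fixed compact interval $[z_0,b_{2r}(\underline p)]$ with $z_0>0$. For levels in this interval, $f$ and $\phi$ are at least some $m>0$.

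Apply (10) at $p^*$. The cost is at least
$$S_{p^*}(b_{r'}(p^*))+m\big[b_{r'}(p^*)-z(p^*)\big]+m(p^*-\underline p)+m\big[z(p^*)-z_1\big].$$
Use $z_1\le b_{r'}(\bar p)$ and let $r'\downarrow r$. This gives
$$U(r+,\infty)\ge\min\Big\{\frac{1+\theta}{2},\ \theta+m\big[p^*-\underline p+b_r(p^*)-b_r(\bar p)\big]\Big\}.$$
The bracket is positive because $p^*$ cannot equal both endpoints.

*(b)* A constant negative fence costs $1$, so $U\le1$. If $S_p(b_r(p))=1$ for some $p$, then (10) gives $U(r,\infty)=1$.

Otherwise, take a fence under $b_r$ with cost below $1$. By (10), $S_p(z(p))<1$ for all $p$, so $\phi(p,z(p))\ge\phi(p,b_r(p))$. By (9), its cost is at least $K(r)$.

Conversely, for $r'>r$, the fence $z_j=b_r(p_j)$ on a fine enough grid lies between $b_r$ and $b_{r'}$. By (9), it costs at most $K(r)$. Therefore
$$U(r+,\infty)\le\min\{1,K(r)\}\le U(r,\infty).$$
A monotone function has at most countably many discontinuities, and the claim follows from Theorem 1.

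*(c)* The first inequality holds because the retailer can use a fixed price. The second is part of Theorem 1. For any $G\in\mathcal G$ and any $p$, monotonicity gives
$$(p-c)\,G(p,\eta)\le(\underline p-c)\,G(\underline p,\eta)+\int_{\underline p}^{\bar p}G(v,\eta)\,dv .$$
Take the supremum over $p$ and then expectations, using $\mathbb EG(v,\eta)\le V_\mu/(v-c)$. This gives the third inequality. Section 6.2, which uses only part (b), proves sharpness. ∎

### A.7. Proof of Theorem 4

Massart (1990) proves that the empirical distribution function of $M$ independent draws has uniform error above $x$ with probability at most $2e^{-2Mx^2}$. By a union bound, with probability at least $1-\epsilon$ every column's empirical survival function $\hat S_j$ is uniformly within $\Delta$ of $S_j$.

Because the columns are sorted, Step 2 replaces $\hat S_j$ by $\max_{k\le j}\hat S_k$. Since $S_j=\max_{k\le j}S_k$, the error remains at most $\Delta$, and the columns are now ordered.

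The lower tail formula in Theorem 1 thus changes by at most $\Delta$. Every fence cost changes by at most $(2J-1)\Delta$. By Proposition 1 and Theorem 1, the two upper tail probabilities also differ by at most $(2J-1)\Delta$, for all $r$ and $q$. All revenues lie in $[0,w_1C]$, and integration over this interval completes the proof. ∎
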